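\documentclass{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\p}{P}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\IC}{IC}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\mBIC}{mBIC}
\DeclareMathOperator{\mBIK}{mBIC2}
\DeclareMathOperator{\RSS}{RSS}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}{\Large\bf Consistency of stepwise search with mBIC and mBIC2 for the backcross and for ill-conditioned walk-summable designs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The criteria mBIC and mBIC2 are known to be consistent when minimized over all models with at most \(K\) variables. In practice they are minimized by a stepwise search, whose theory relies on eigenvalue bounds. We remove these bounds for designs that are comparable, on sparse vectors, with a walk-summable covariance matrix of arbitrary condition number. This class includes Markov chains, trees and attractive Gaussian fields on any graph. Let \(p_0\) of the \(p\) coefficients be non-zero, let \(Cp_0\leq K=o(n/\ln p)\), and let the errors be subgaussian and the penalty a large enough multiple of \(\ln p\). If the search may add two variables at once, every local minimum has squared prediction error \(O(\sigma^2p_0\ln p)\). Under a separation condition of order \(\ln p\), the true model is the only local minimum. For a backcross with enough recombinants the original penalties suffice, if \(p\) is polynomial in \(n\) and, for mBIC2, \(K\leq n^c\) with \(c<1/2\). For attractive designs the ordinary search, which adds one variable at a time, loses only the variance inflation factor of the true model, and this loss in the separation condition is unavoidable. For Gaussian designs the errors may have any distribution.
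\end{abstract}

\section{Introduction}
The criterion mBIC \cite{mbic} was introduced to locate quantitative trait loci among many genetic markers, and mBIC2 \cite{mbic2} is a version aimed at the false discovery rate. Szulc \cite{szulc} studied their consistency when the number of predictors \(p\) exceeds the sample size \(n\) and the errors are subgaussian. His theorems concern the minimum over all models up to a given size, which cannot be computed. His simulations use a stepwise search, and he conjectures that the criterion and the search together are consistent. The simulations also suggest that this survives Pareto errors and the strong correlations of the backcross design.

Broman \cite{broman,bs} proved that forward selection is consistent in a backcross with a fixed set of markers. For growing \(p\), greedy selection \cite{wang,ing,zhang,dk11} and the absence of false local optima \cite{ywj,zhou} have been analysed under lower bounds on sparse eigenvalues or similar conditions. Eigenvalue bounds deteriorate as the markers get denser. For general designs some dependence on the condition number appears unavoidable in polynomial time \cite{lmw}.

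Some ill-conditioned problems are known to be tractable. Das and Kempe \cite{dk08} solve subset selection when the Gram matrix is exactly that of a Markov chain. Kelner et al.\ \cite{kkmr} treat Gaussian designs of small treewidth by a preconditioned Lasso, which uses the dependency graph and loses logarithmic factors. Chandrasekaran et al.\ \cite{cms} bound the prediction error for any design when the support is random. The closest work is \cite{kkmm}, where attractive and walk-summable Gaussian models are learned without condition number bounds. There the response must itself be a variable of such a model, which restricts the signs and sizes of the coefficients.

Here the support and the coefficients are arbitrary, and the search knows nothing about the covariance structure. Let the true model have \(p_0\) variables and let the search be limited to \(K\) variables, where \(Cp_0\leq K=o(n/\ln p)\). We prove the following.
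\begin{itemize}
\item Suppose that the design is comparable with a walk-summable covariance matrix, the errors are subgaussian and the penalty is large enough. If the search may add two variables at once, every local minimum has squared prediction error \(O(\sigma^2p_0\ln p)\). If omitting a true variable always costs at least \(C\sigma^2\ln p\), the true model is the only local minimum (Theorem \ref{main}). The constants do not depend on the covariance matrix.
\item For attractive designs the same holds for the ordinary search, with \(C\) multiplied by the variance inflation factor of the true model (Theorem \ref{single}). Correlations with false predictors do not enter this factor.
\item For Markov chains, including a backcross with enough recombinants, the original penalties suffice under polynomial growth conditions (Theorems \ref{chain} and \ref{random}). For Gaussian designs the error distribution is arbitrary.
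\end{itemize}
This proves the conjecture, for the standard stepwise search, in the regimes simulated in \cite{szulc}. We also show that it fails for a dense backcross when only one variable is added at a time, and we find the marker density at which Pareto errors make the criteria themselves inconsistent (Theorem \ref{limits}).

The main new step is Lemma \ref{forward}. If the inverse Gram matrix is a sum of rank-one matrices with two non-zero coordinates each, then some pair among \(m\) omitted variables explains at least the fraction \(1/m\) of what they explain together, whatever the response.

\section{mBIC, mBIC2 and the stepwise search}
Let \(y=\mu+\e\) and \(\mu=X\beta\), where \(X\) has columns \(x_1,\ldots,x_p\in\mathbb{R}^n\). We do not include an intercept. The true model is \(s_0=\{j\colon\beta_j\neq0\}\), and \(p_0=|s_0|\). For a model \(s\subset\{1,\ldots,p\}\), let \(X(s)\) be the corresponding submatrix, \(H(s)\) the projection on its columns and \(\RSS(s)=\|y-H(s)y\|^2\). For a fixed \(\gamma\geq1\) we use the criteria of \cite{szulc},
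\begin{align*}
\mBIC_\gamma(s)&=n\ln\RSS(s)+|s|\ln n+2\gamma|s|\ln p,\\
\mBIK_\gamma(s)&=\mBIC_\gamma(s)-2\ln(|s|!),
\end{align*}
on models with \(|s|\leq K\). The original criteria correspond to \(\gamma=1\). Unless stated otherwise,
\begin{equation*}
n\to\infty,\qquad p\geq n,\qquad 1\leq p_0\leq K,\qquad K\ln p=o(n).
\end{equation*}

Write either criterion as \(\IC(s)=n\ln\RSS(s)+\pen(|s|)\), and let \(\lambda\) be the smallest increment of \(\pen\) on \(\{0,\ldots,K\}\). It equals \(\ln n+2\gamma\ln p\) for \(\mBIC_\gamma\) and \(\ln(n/K^2)+2\gamma\ln p\) for \(\mBIK_\gamma\). All increments lie in \([\lambda,3\lambda]\), and \(\gamma\ln p\leq\lambda\leq3\gamma\ln p\). Put
\begin{equation*}
\Lambda=\liminf_{n\to\infty}\frac{\lambda}{2\ln p}.
\end{equation*}
We always have \(\Lambda\geq\gamma-1/2\). If \(\gamma=1\) and \(p\) is bounded by a power of \(n\), then \(\Lambda>1\) for mBIC, and also for mBIC2 when \(K\leq n^c\) with \(c<1/2\).

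\begin{definition}
A \(w\)-move either deletes one variable or adds at most \(w\) variables. If an addition makes the size exceed \(K\), the move continues by deleting, one at a time, the variable whose removal increases \(\RSS\) least, until the size is \(K\). A model is stable if no move lowers \(\IC\) by \(1\) or more.
\end{definition}

Every local minimum is stable, and so is the global minimum. A stepwise search starts from any model and makes moves that lower \(\IC\), in any order, until it stops at a stable model. \emph{Steepest descent} always takes the best move. With \(w=1\) and the empty starting model it is the standard stepwise procedure.

\section{Consistency}
\subsection{Notation and basic assumptions}
In this section \(X\) is deterministic. Let \(\Delta(s)=\|\mu-H(s)\mu\|^2\) and
\begin{equation*}
\Delta_*=\min\{\Delta(s)\colon s_0\not\subset s,\ |s\cup s_0|\leq2K\}.
\end{equation*}
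The consistency condition of \cite{ebic,szulc} requires such a minimum to be of larger order than \(p_0\ln p\). We will need only the order \(\ln p\).

\medskip\noindent\textbf{Error condition.}
We have \(\|\e\|^2/(n\sigma^2)\to1\) in probability, and
\begin{equation}\label{err}
\E\exp(u^T\e)\leq\exp(b^2\|u\|^2/2)
\end{equation}
whenever \(u\) is a combination of at most \(2K\) columns of \(X\). The ratio \(b/\sigma\) is fixed. Independent copies of a \(b\)-subgaussian variable with variance \(\sigma^2\) satisfy this condition.

\medskip
Let \(\cU=\{U\supset s_0\colon|U|\leq2K\}\) and \(\Omega^U=[X(U)^TX(U)]^{-1}\). We write \(\preceq\) for the positive semidefinite order. A matrix has \emph{factor width} at most \(w\) \cite{boman} if it is a finite sum of matrices \(aa^T\), where each vector \(a\) has at most \(w\) non-zero entries.

\medskip\noindent\textbf{Design condition \(R(w,\kappa)\).}
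For every \(U\in\cU\), the matrix \(X(U)\) has full column rank, and there is \(\Theta\) of factor width at most \(w\) such that \(\kappa^{-1}\Theta\preceq\Omega^U\preceq\Theta\).

\medskip
The sparse Riesz condition implies \(R(1,\kappa)\), with \(\kappa\) the ratio of the eigenvalue bounds. For \(w\geq2\) the condition number is unrestricted. The Cauchy--Schwarz inequality gives \(\Theta\preceq w\diag\Theta\), so \(R(w,\kappa)\) implies
\begin{equation}\label{diag}
\Omega^U\preceq h\diag\Omega^U,\qquad h=\kappa w.
\end{equation}

We say that \(X\) is \emph{\(\kappa\)-comparable} with a positive definite matrix \(\Sigma\) if, for some \(0<c_1\leq c_2\leq\kappa c_1\),
\begin{equation}\label{comp}
c_1\Sigma_{UU}\preceq\tfrac1nX(U)^TX(U)\preceq c_2\Sigma_{UU}\qquad\text{for all }|U|\leq2K.
\end{equation}
Since \(z^T\Sigma z\geq z_j^2/(\Sigma^{-1})_{jj}\) for all \(z\), we then have
\begin{equation}\label{betamin}
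\Delta_*\geq c_1n\min_{j\in s_0}\beta_j^2/(\Sigma^{-1})_{jj}.
\end{equation}

Following \cite{mjw,kkmm}, we call \(\Sigma\) \emph{walk-summable} if \(D\Sigma^{-1}D\) is diagonally dominant for some positive diagonal \(D\). We call it \emph{attractive} if, after changing the signs of some variables, the off-diagonal entries of \(\Sigma^{-1}\) are non-positive. In that case \(\Sigma\) has non-negative entries, and taking its row sums as the diagonal of \(D\) shows that it is walk-summable. Every Gaussian graphical model on a tree is attractive. In particular this holds for the \emph{Markov correlation matrices}
\begin{equation}\label{markov}
\Sigma_{jj}=1,\qquad\Sigma_{ij}=\rho_i\rho_{i+1}\cdots\rho_{j-1}\ \ (i<j),\qquad0\leq\rho_j<1.
\end{equation}
The next lemma also allows \(q\) common factors, which may represent population structure. The case \(q=0\) is classical, see \cite{boman}.

\begin{lemma}\label{width}
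Let \(\Sigma=\Sigma^0+LL^T\), where \(\Sigma^0\) is walk-summable and \(L\) has \(q\geq0\) columns. Then every \((\Sigma_{UU})^{-1}\) has factor width at most \(2q+2\). Hence a design that is \(\kappa\)-comparable with \(\Sigma\) satisfies \(R(2q+2,\kappa)\).
\end{lemma}
\begin{proof}
After rescaling, \((\Sigma^0)^{-1}=(\theta_{ij})\) is diagonally dominant. Removing the variable \(k\) changes the inverse to \(\theta'_{ij}=\theta_{ij}-\theta_{ik}\theta_{kj}/\theta_{kk}\), and
\begin{equation*}
\theta'_{ii}-\sum_{j\neq i,k}|\theta'_{ij}|\geq\theta_{ii}-\sum_{j\neq i,k}|\theta_{ij}|-\frac{|\theta_{ik}|}{\theta_{kk}}\sum_{j\neq k}|\theta_{kj}|\geq0.
\end{equation*}
So \((\Sigma^0_{UU})^{-1}\) is diagonally dominant. Such a matrix is a non-negative combination of matrices \(e_ie_i^T\) and \((e_i\pm e_j)(e_i\pm e_j)^T\). Thus it equals \(A^TA\), where each row of \(A\) has at most two non-zero entries.

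For \(q\geq1\), let \(L_U\) consist of the rows of \(L\) in \(U\), and put \(Q=AL_U\). The Woodbury formula gives \((\Sigma_{UU})^{-1}=A^T(I+QQ^T)^{-1}A\). Moreover,
\begin{equation*}
z^T(I+QQ^T)^{-1}z=\frac{\det(W^TW)}{\det(I+Q^TQ)},\qquad W=\begin{pmatrix}Q&z\\I&0\end{pmatrix}.
\end{equation*}
By the Cauchy--Binet formula, the numerator is a sum of squared minors of order \(q+1\). Each minor is a linear form in at most \(q+1\) coordinates of \(z\), which proves the first claim. For the second, take \(\Theta=(c_1n\Sigma_{UU})^{-1}\).
\end{proof}

\subsection{Forward and backward steps}
The lemmas of this subsection are deterministic. For a model \(s\) with \(U=s\cup s_0\in\cU\), let \(M=s_0\setminus s\) and \(F=s\setminus s_0\) be the missing and the false variables, and let \(m=|M|\) and \(f=|F|\). Write \(\Omega=\Omega^U\), let \(\hat\beta\) be the least squares estimator in \(U\), and put
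\begin{equation*}
G(s)=\RSS(s)-\RSS(U),\qquad T(U)=\sum_{j\in F}\hat\beta_j^2/\Omega_{jj}.
\end{equation*}

\begin{lemma}\label{forward}
Assume \(R(w,\kappa)\) and \(m\geq1\). There is \(B\subset M\) with \(|B|\leq w\) such that
\begin{equation*}
\RSS(s)-\RSS(s\cup B)\geq\frac{G(s)}{\kappa m}.
\end{equation*}
\end{lemma}
\begin{proof}
Let \(Z=[I-H(s)]X(M)\), so that \(Z^TZ=(\Omega_{MM})^{-1}\). Restricting the decomposition of \(\Theta\) to \(M\), write \(\Theta_{MM}=\sum_aaa^T\) with non-zero vectors \(a\) supported on at most \(w\) coordinates. Then
\begin{align*}
G(s)&=y^TZ\,\Omega_{MM}Z^Ty\leq\sum_a(y^TZa)^2,\\
\sum_a\|Za\|^2&=\Tr\big(\Theta_{MM}(\Omega_{MM})^{-1}\big)\leq\kappa m.
\end{align*}
Hence \((y^TZa)^2/\|Za\|^2\geq G(s)/(\kappa m)\) for some \(a\). Let \(B\) be its support. The vector \(Za\) lies in the span of \(X(s\cup B)\) and is orthogonal to \(X(s)\), so adding \(B\) lowers \(\RSS\) by at least this amount.
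\end{proof}

For graph Laplacians, the trace computation above is Foster's identity for effective resistances \cite{foster}. For \(w=1\) the lemma is the familiar bound on the submodularity ratio \cite{dk11}.

\begin{lemma}\label{backward}
Assume \(R(w,\kappa)\). Then \(\Delta(s)\geq m\Delta_*/h\). If \(f>hm\), there is \(j\in F\) such that
\begin{equation*}
\RSS(s\setminus\{j\})-\RSS(s)\leq\frac{\big(\sqrt{T(U)}+\sqrt{hG(s)}\big)^2}{f-hm}.
\end{equation*}
\end{lemma}
\begin{proof}
By (\ref{diag}),
\begin{equation*}
\Delta(s)=\beta_M^T(\Omega_{MM})^{-1}\beta_M\geq\frac1h\sum_{j\in M}\frac{\beta_j^2}{\Omega_{jj}}=\frac1h\sum_{j\in M}\Delta(U\setminus\{j\})\geq\frac{m\Delta_*}{h}.
\end{equation*}

Let \(\tilde\beta\) be the least squares estimator in \(s\), extended by zeros to \(U\). Again by (\ref{diag}),
\begin{equation*}
G(s)=(\tilde\beta-\hat\beta)^T\Omega^{-1}(\tilde\beta-\hat\beta)\geq\frac1h\sum_{j\in F}\frac{(\tilde\beta_j-\hat\beta_j)^2}{\Omega_{jj}}.
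\end{equation*}
Therefore \(\sum_{j\in F}\tilde\beta_j^2/\Omega_{jj}\leq(\sqrt{T(U)}+\sqrt{hG(s)})^2\).

We have \([X(s)^TX(s)]^{-1}=\Omega_{ss}-P\), where \(P=\Omega_{sM}(\Omega_{MM})^{-1}\Omega_{Ms}\). The matrix \(P\) has rank at most \(m\), and \(0\preceq P\preceq\Omega_{ss}\preceq h\diag\Omega_{ss}\). Hence \(\sum_jP_{jj}/\Omega_{jj}\leq hm\). The positive weights \(1-P_{jj}/\Omega_{jj}\), \(j\in F\), thus have sum at least \(f-hm\). Deleting \(j\) raises \(\RSS\) by \(\tilde\beta_j^2/(\Omega_{jj}-P_{jj})\), and the smallest of these numbers is at most their weighted mean.
\end{proof}

We now balance the gain of an addition against the cost of a deletion, as in the analysis of forward--backward algorithms in \cite{zhang}. Put
\begin{equation*}
R_0=\min_{U\in\cU}\RSS(U),\qquad\ell=\lambda R_0/n,
\end{equation*}
so that \(\ell\) is the penalty expressed in units of \(\RSS\).

\begin{lemma}\label{stable}
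Assume \(R(w,\kappa)\). Let \(\pen\) be any penalty with increments in \([\lambda,3\lambda]\), and consider \(d\)-moves for some \(d\leq w\). Let \(v\geq1\) and \(0<\eta<1\), and suppose that
\begin{equation}\label{h0}
K\geq16h^2vp_0,\qquad2/\eta\leq\lambda\leq n/K,\qquad0<\RSS(s_0)\leq2R_0.
\end{equation}
Suppose also that for all \(|s|\leq K\) and all \(U\in\cU\),
\begin{gather}
\max_{B\subset M,\ |B|\leq d}\,[\RSS(s)-\RSS(s\cup B)]\geq\frac{G(s)}{\kappa vm}\quad\text{if }m\geq1,\label{h1}\\
\max\{T(U),\ \RSS(s_0)-\RSS(U)\}\leq(1-\eta)\ell\,|U\setminus s_0|,\label{h2}\\
\sqrt{\Delta(s)}\leq\sqrt{G(s)}+\sqrt{\ell(f+m)}.\label{h3}
\end{gather}
Then there is \(A=A(h,\eta)\) with the following properties.
\begin{enumerate}
\item[(i)] Every stable model has \(f\leq Avm\) and \(\Delta(s)\leq Avm\ell\). If \(\Delta_*>hAv\ell\), the only stable model is \(s_0\).
\item[(ii)] Let \(p_0\geq1\) and \(J=vp_0\ln(e+\|y\|^2/\ell)\). If \(K\geq33hJ/\eta\), steepest descent from the empty model visits only models of size at most \(K-w\).
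\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{h0}), we have \(8hvp_0\lambda/n\leq1/2\). Let \(s\) be stable. We first show that
\begin{equation}\label{gap}
G(s)\leq32hvm\ell.
\end{equation}
This is clear if \(m=0\). Otherwise put \(g=G(s)/(\kappa vm)\). We may assume that \(g\geq16w\ell\), because (\ref{gap}) is immediate in the opposite case. Consider the move that adds the set \(B\) from (\ref{h1}). The addition lowers \(\RSS\) by at least \(g\) and is followed by at most \(w\) forced deletions.

Suppose that a forced deletion is made from a model \(s'\) with \(\RSS(s')\leq\RSS(s)\). Since \(s'\subset s\cup s_0\), we have \(G(s')\leq G(s)\). The model \(s'\) has \(f'\geq K-p_0\) false variables, so \(f'-hp_0\geq\max\{f',K\}/2\). By Lemma \ref{backward} and (\ref{h2}), the deletion raises \(\RSS\) by at most
\begin{equation*}
\frac{2\ell f'+2hG(s)}{f'-hp_0}\leq4\ell+\frac{4hG(s)}{K}\leq\frac{g}{2w}.
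\end{equation*}
By induction this applies to every forced deletion. The whole move therefore lowers \(\RSS\) by at least \(g/2\), and raises the penalty by at most \(3w\lambda\). Stability gives \(ng/(2\RSS(s))\leq4w\lambda\). As \(\RSS(s)\leq G(s)+2R_0\), we get
\begin{equation*}
G(s)\leq\frac{8hvm\lambda}{n}\big(G(s)+2R_0\big)\leq\frac{G(s)}2+16hvm\ell,
\end{equation*}
which is (\ref{gap}).

Choose \(A_1>h\) so large that
\begin{equation*}
\frac{\big(\sqrt{1-\eta}+\sqrt{32h^2/A_1}\big)^2}{1-h/A_1}\leq1-\frac\eta2.
\end{equation*}
If \(f>A_1vm\), then Lemma \ref{backward}, (\ref{h2}) and (\ref{gap}) give a deletion that raises \(\RSS\) by at most \((1-\eta/2)\ell\). Since \(\RSS(s)\geq R_0\), it lowers \(\IC\) by at least \(\eta\lambda/2\geq1\), contrary to stability. So \(f\leq A_1vm\), and (\ref{h3}) yields \(\Delta(s)\leq Avm\ell\) for a suitable \(A\geq A_1\). If \(\Delta_*>hAv\ell\), the bound \(\Delta(s)\geq m\Delta_*/h\) forces \(m=0\), and then \(f=0\). This proves (i).

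\begin{center} * * * \end{center}

For (ii), let \(D(s)=\RSS(s)-\RSS(s_0)\), so that \(D(s)\leq G(s)\). Call \(s\) early if
\begin{equation*}
\Gamma(s)=\frac{nD(s)}{\kappa vp_0\RSS(s)}>8w\lambda.
\end{equation*}
At an early model of size at most \(K-w\), the addition from (\ref{h1}) lowers \(\IC\) by at least \(\Gamma(s)-3w\lambda\geq\Gamma(s)/2>3\lambda\). No deletion does as well. Hence the best move is an addition, and it lowers \(n\ln\RSS\) by at least \(\Gamma(s)/2\). Since \(\Gamma(s)\leq n\), it lowers \(\RSS\) by at least \(D(s)/(4\kappa vp_0)\).

Early models have \(D(s)>\ell\). So a model \(s_1\) that is not early is reached within \(5\kappa J\) moves, and all sizes up to that point are at most \(5hJ\). This model satisfies \(n\ln[\RSS(s_1)/\RSS(s_0)]\leq16hvp_0\lambda\). Therefore \(s_1\) and all later models satisfy
\begin{equation*}
\IC(s)-\IC(s_0)\leq31hJ\lambda.
\end{equation*}
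On the other hand, for \(p_0\leq|s|\leq K\), condition (\ref{h2}) gives
\begin{equation*}
\IC(s)-\IC(s_0)\geq\lambda(|s|-p_0)-n\ln\frac{\RSS(s_0)}{\RSS(s\cup s_0)}\geq\eta\lambda|s|-\lambda p_0.
\end{equation*}
Thus \(|s|\leq32hJ/\eta\leq K-w\) throughout.
\end{proof}

\subsection{Subgaussian error}
\begin{lemma}\label{union}
Assume (\ref{err}). For each \(k\geq1\), consider at most \(p^k\) deterministic orthogonal projections of rank at most \(k\), each with its range in the span of at most \(2K\) columns. Let \(\zeta>0\) satisfy \(p^\zeta\geq2\), and put
\begin{equation*}
N=b^2\Big(1+\sqrt{2(1+\zeta)\ln p}\Big)^2.
\end{equation*}
With probability at least \(1-2p^{-\zeta}\), for all \(k\), every projection \(P\) in the \(k\)th family satisfies \(\|P\e\|^2\leq Nk\).
\end{lemma}
\begin{proof}
The vector \(P\e\) satisfies (\ref{err}) for all \(u\). The inequality of Hsu, Kakade and Zhang \cite{hkz}, which needs no independence, gives
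\begin{equation*}
\p\big(\|P\e\|^2>b^2(k+2\sqrt{kt}+2t)\big)\leq e^{-t}.
\end{equation*}
Take \(t=(1+\zeta)k\ln p\) and sum over all projections.
\end{proof}

Our positive results share one conclusion, so we give it a name.

\begin{definition}\label{succeed}
The search succeeds with factor \(v=v_n\geq1\) if there is a constant \(C\) such that, whenever \(K\geq Cvp_0\), the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] Every stable model satisfies \(|s|\leq Cvp_0\) and \(\|H(s)y-\mu\|^2\leq Cv\sigma^2p_0\ln p\).
\item[(b)] If \(\Delta_*\geq Cv\sigma^2\ln p\), then \(s_0\) is the only stable model. It is then the global minimum, and every stepwise search ends there.
\item[(c)] If \(K\geq Cvp_0\ln(n+\|\mu\|^2/\sigma^2)\), steepest descent from the empty model follows the same path as it would without the size limit.
\end{enumerate}
\end{definition}

In the theorems below, \(C\) depends only on \(w\), \(\kappa\), \(\gamma\), \(\Lambda\) and \(b/\sigma\).

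\begin{theorem}\label{main}
Assume the error condition and \(R(w,\kappa)\), with \(w\) and \(\kappa\) fixed. If \(\Lambda>\kappa wb^2/\sigma^2\), the search with \(w\)-moves succeeds with factor \(1\). In particular, this holds with \(w=2\) if \(X\) is \(\kappa\)-comparable with any walk-summable matrix.
\end{theorem}
\begin{proof}
Choose \(\zeta,\eta>0\) so that \(hN\leq(1-2\eta)\sigma^2\lambda\) for large \(n\). When \(\Delta(s)>0\), let \(u_s\) be the unit vector in the direction of \([I-H(s)]\mu\). There are at most \(p^k\) models with \(f+m=k\). Three applications of Lemma \ref{union} show that, with probability tending to one,
\begin{align}
\|H(s)\e\|^2&\leq N|s|&&\text{for }|s|\leq2K,\label{n1}\\
\|[H(U)-H(s_0)]\e\|^2&\leq N|U\setminus s_0|&&\text{for }U\in\cU,\label{n2}\\
(u_s^T\e)^2&\leq N(f+m)&&\text{for }|s|\leq K.\label{n3}
\end{align}

For \(U\in\cU\) we have \(\RSS(U)=\|\e\|^2-\|H(U)\e\|^2\). By (\ref{n1}), both \(R_0\) and \(\RSS(s_0)\) equal \(n\sigma^2(1+o_p(1))\), and so \(\ell=\sigma^2\lambda(1+o_p(1))\). We may therefore assume that (\ref{h0}) holds and that \(hN\leq(1-\eta)\ell\).

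Condition (\ref{h1}) holds with \(d=w\) and \(v=1\) by Lemma \ref{forward}. By (\ref{diag}) and (\ref{n2}),
\begin{equation}\label{tbound}
T(U)\leq h\hat\beta_F^T(\Omega_{FF})^{-1}\hat\beta_F=h[\RSS(s_0)-\RSS(U)]\leq hN|U\setminus s_0|,
\end{equation}
which gives (\ref{h2}). The vector \(u_s\) lies in the range of \(H(s\cup s_0)-H(s)\), so
\begin{equation*}
\sqrt{G(s)}\geq u_s^Ty=\sqrt{\Delta(s)}+u_s^T\e,
\end{equation*}
and (\ref{n3}) gives (\ref{h3}).

Lemma \ref{stable} now yields (b), (c) and the size bound in (a). The rest of (a) follows from (\ref{n1}) and the identity \(\|H(s)y-\mu\|^2=\Delta(s)+\|H(s)\e\|^2\).
\end{proof}

The values of \(\IC\) lie in an interval of length \(n\ln(\|y\|^2/R_0)+3K\lambda\). A search that accepts only improvements of at least \(1\) therefore stops after \(O(n\ln(2+\|\mu\|^2/(n\sigma^2)))\) moves, with probability tending to one. Each move examines \(O(p^w)\) models. The orders in (a) and (b) cannot be improved by any method, already for independent Gaussian columns and \(p_0\leq p^{1-c}\) with a fixed \(c>0\) \cite{rwy,wainwright}.

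\subsection{One variable at a time}
The largest variance inflation factor within the true model is
\begin{equation*}
V=\max_{j\in s_0}\Sigma_{jj}\big[(\Sigma_{s_0s_0})^{-1}\big]_{jj}.
\end{equation*}

\begin{theorem}\label{single}
Assume the error condition, and let \(X\) be \(\kappa\)-comparable with an attractive \(\Sigma\), where \(\kappa\) is fixed. If \(\Lambda>2\kappa b^2/\sigma^2\), the search with \(1\)-moves succeeds with factor \(V\).
\end{theorem}
\begin{proof}
Condition \(R(2,\kappa)\) holds. By the previous proof, it is enough to check (\ref{h1}) with \(d=1\) and \(v=2V\). Let \(\xi\sim\mathcal N(0,\Sigma)\), \(j\in M\) and \(S=s_0\setminus\{j\}\). We claim that
\begin{equation}\label{vif}
\frac{\Var(\xi_j\mid\xi_s)}{\Var(\xi_j\mid\xi_{s\cup S})}\leq\frac{\Var(\xi_j)}{\Var(\xi_j\mid\xi_S)}\leq V.
\end{equation}
After changes of scale and sign, \(\Sigma^{-1}=I-Q\), where \(Q\) has non-negative entries. Its spectral radius is below one, by the Perron--Frobenius theorem and positive definiteness. For every set \(W\),
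\begin{equation*}
-\ln\det(I-Q_{WW})=\sum_{k\geq1}\frac1k\Tr\big((Q_{WW})^k\big)
\end{equation*}
is a sum of non-negative weights over the closed walks in \(W\). If \(W\) is the complement of \(s\), then \(\Var(\xi_j\mid\xi_s)\) is the determinant for \(W\setminus\{j\}\) divided by that for \(W\). Its logarithm is thus the weight of the closed walks that visit \(j\) and avoid \(s\). The logarithm of the left side of (\ref{vif}) is then the weight of those that visit both \(j\) and \(S\) and avoid \(s\). Dropping the last requirement proves (\ref{vif}).

Let \(\Theta=(\Sigma_{UU})^{-1}\) and \(z_j=[I-H(s)]x_j\). Then \(\Omega\preceq2\diag\Theta/(c_1n)\) and \(\|z_j\|^2\leq c_2n\Var(\xi_j\mid\xi_s)\). Also \(1/\Theta_{jj}=\Var(\xi_j\mid\xi_{s\cup S})\). Hence
\begin{equation*}
G(s)\leq\frac2{c_1n}\sum_{j\in M}\Theta_{jj}(z_j^Ty)^2\leq2\kappa V\sum_{j\in M}\frac{(z_j^Ty)^2}{\|z_j\|^2}.
\end{equation*}
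The \(j\)th term of the last sum equals \(\RSS(s)-\RSS(s\cup\{j\})\).
\end{proof}

\subsection{The original penalties}
For walk-summable designs, the theorems above need at least twice the penalty that suffices for exhaustive search. For Markov chains the factor two can be removed.

\begin{theorem}\label{chain}
Assume the error condition. Let \(X\) be \(\kappa_n\)-comparable with a Markov correlation matrix (\ref{markov}), where \(\kappa_n\to1\) and all \(\rho_j\leq1-1/p\). If \(\Lambda>b^2/\sigma^2\), the search with \(2\)-moves succeeds with factor \(1\), and the search with \(1\)-moves succeeds with factor \(V\).
\end{theorem}
\begin{proof}
In the previous proofs, the factor \(h\) in the penalty was needed only in (\ref{tbound}). It therefore suffices to show that, with probability tending to one,
\begin{equation}\label{sharp}
T(U)\leq(2+o(1))\,b^2|U\setminus s_0|\ln p\qquad\text{for all }U\in\cU.
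\end{equation}
Rescale \(X\) so that (\ref{comp}) holds with \(c_1=1\) and \(c_2=1+\delta\), where \(\delta\to0\).

Let \(\Theta=(\Sigma_{UU})^{-1}\) and \(\xi\sim\mathcal N(0,\Sigma)\). For \(j\in U\) put \(a=\Theta e_j/\sqrt{\Theta_{jj}}\), extended by zeros. Then \(a^T\xi\) is the standardized residual of \(\xi_j\) given the other variables of \(U\). It depends only on \(j\) and on its nearest neighbours \(i<j<k\) in \(U\). Moreover,
\begin{equation*}
\Theta_{jj}=\phi_{ij}+\phi_{jk}-1,\qquad\phi_{ij}=(1-\Sigma_{ij}^2)^{-1}\in[1,p],
\end{equation*}
with \(\phi=1\) for an absent neighbour.

There are up to \(p^3\) such vectors \(a\), but a much smaller family approximates them. Put \(\tau=1/\ln p\). For each \(j\), group the indices \(i<j\) by the integer part of \(\ln\phi_{ij}/\ln(1+\tau)\), and represent each group by its member closest to \(j\). An absent neighbour forms a group of its own. Do the same to the right of \(j\). Let \(a'\) and \(\Theta'_{jj}\) correspond to the representatives of \(i\) and \(k\). There are \(O(p\ln^4p)\) vectors \(a'\), and \(\Theta'_{jj}\leq(1+2\tau)\Theta_{jj}\). By the Markov property, \(a'^T\xi\) is uncorrelated with \(\xi_i\) and \(\xi_k\). Hence
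\begin{equation*}
a^T\Sigma a'=\sqrt{\Theta_{jj}/\Theta'_{jj}},\qquad(a-a')^T\Sigma(a-a')\leq2\tau.
\end{equation*}
The vectors \(a'\) and \(a-a'\) have at most five non-zero entries. By (\ref{err}), (\ref{comp}) and a union bound for each of the two families, with probability tending to one,
\begin{equation}\label{triples}
\max_a\frac{|\e^TXa|}{b\sqrt{n(1+\delta)}}\leq\sqrt{2\ln(p\ln^5p)}+\sqrt{16\tau\ln p}=\sqrt{(2+o(1))\ln p}.
\end{equation}

It remains to pass from \(\Theta\) to \(\Omega\). Let \(D=\diag\Theta\) and \(F=U\setminus s_0\). We have \(\Theta/(1+\delta)\preceq n\Omega\preceq\Theta\) and \(\hat\beta_F=(\Omega X(U)^T\e)_F\). Therefore
\begin{equation*}
\sqrt{T(U)/(1+\delta)}\leq n^{-1/2}\big\|(D^{-1/2}\Theta X(U)^T\e)_F\big\|+\|A_U\e\|,
\end{equation*}
where \(A_U\) consists of the rows in \(F\) of \(n^{-1/2}D^{-1/2}(n\Omega-\Theta)X(U)^T\). By (\ref{triples}), the first term is at most \(b\sqrt{(2+o(1))|F|\ln p}\). Since \(\Theta\preceq2D\), the operator norm of \(A_U\) is at most \(\delta\sqrt{2(1+\delta)}\). Apply Lemma \ref{union} to the projections on the row spaces of the matrices \(A_U\). It shows that the second term is \(O(\delta b\sqrt{|F|\ln p})\), uniformly in \(U\). This proves (\ref{sharp}).
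\end{proof}

\section{Random designs}
\subsection{Gaussian and backcross designs}
Now let the rows of \(X\) be independent and identically distributed. In a \emph{Gaussian design} they are \(\mathcal N(0,\Sigma)\). In a \emph{backcross} each row is a Markov chain on \(\{-1,1\}\) that starts from a fair sign and changes sign between markers \(j\) and \(j+1\) with probability \(r_j\in[r,1/2]\), where \(r>0\). Its covariance matrix is (\ref{markov}) with \(\rho_j=1-2r_j\). The map may be uneven, and \(r_j=1/2\) separates chromosomes. Here \((\Sigma^{-1})_{jj}\leq1/(2r)\). Likewise \(V\leq1/(2r_0)\), where \(r_0\) is the smallest recombination fraction between two causal markers.

\begin{lemma}\label{iso}
Consider a backcross, or a Gaussian design with the convention \(r=1\). Let \(0\leq\omega_i\leq\omega_*\) be fixed weights with sum one, and let \(0<\delta<1\). For an absolute constant \(c>0\), with probability at least \(1-2(9p)^{2K}\exp(-c\delta^2r/\omega_*)\),
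\begin{equation*}
\Big|\sum_i\omega_i(Xz)_i^2-z^T\Sigma z\Big|\leq\delta z^T\Sigma z
\end{equation*}
for all \(z\) with at most \(2K\) non-zero entries.
\end{lemma}
\begin{proof}
Let \(z^T\Sigma z=1\) and \(Z=z^T\xi\), where \(\xi\) is a row of \(X\). We first show that
\begin{equation}\label{mgf}
\E\exp(rZ^2/8)\leq1+r/2.
\end{equation}
For Gaussian rows this is a direct calculation. For the backcross, put \(\chi_1=\xi_1\) and \(\chi_{j+1}=(\xi_{j+1}-\rho_j\xi_j)/(1-\rho_j^2)^{1/2}\). These are martingale differences with conditional variance one, and \(\chi_j^2\leq1/r\). We can write \(Z=\sum_jd_j\chi_j\) with \(\sum_jd_j^2=1\). The inequality \(e^x\leq x+e^{x^2}\) and convexity give
\begin{equation*}
\E e^{tZ}\leq\prod_j\big(1+r(e^{t^2d_j^2/r}-1)\big)\leq1+r(e^{t^2/r}-1).
\end{equation*}
The last step holds because \(\ln(1+r(e^x-1))\) is convex and vanishes at zero. Averaging over \(t\sim\mathcal N(0,r/4)\) gives (\ref{mgf}).

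It follows that \(\E Z^{2k}\leq\frac r2k!(8/r)^k\) for \(k\geq1\). By Bernstein's inequality, for a fixed \(z\) a deviation larger than \(\delta/2\) has probability at most \(2\exp(-c\delta^2r/\omega_*)\). For each of at most \(p^{2K}\) supports, take a \(1/4\)-net of the set \(z^T\Sigma z=1\), in the norm given by \(\Sigma\), with at most \(9^{2K}\) points. The largest deviation on the set is at most twice that on the net.
\end{proof}

\begin{theorem}\label{random}
Let \(\e\neq0\) be any random vector independent of \(X\), and put \(\sigma^2=\|\e\|^2/n\).
\begin{enumerate}
\item[(i)] For a Gaussian design with \(\Sigma\) as in Lemma \ref{width} and \(q\) fixed, the search with \((2q+2)\)-moves succeeds with factor \(1\) if \(\Lambda>2q+2\).
\item[(ii)] For a Gaussian design with an attractive \(\Sigma\), the search with \(1\)-moves succeeds with factor \(V\) if \(\Lambda>2\).
\item[(iii)] Consider either a Gaussian design with \(\Sigma\) as in (\ref{markov}) and all \(\rho_j\leq1-1/p\), or a backcross with
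\begin{equation}\label{recomb}
\frac{K\ln p}{nr}\cdot\frac{\max_i\e_i^2}{\sigma^2}\to0\quad\text{in probability}.
\end{equation}
If \(\Lambda>1\), the search with \(2\)-moves succeeds with factor \(1\), and the search with \(1\)-moves succeeds with factor \(V\). For independent centred normal errors with a common variance, (\ref{recomb}) may be replaced by \(K\ln p=o(nr)\).
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma \ref{iso} with \(\omega_i=1/n\) shows that (\ref{comp}) holds with \(c_1,c_2\to1\), with probability tending to one. In the backcross, also \(\rho_j\leq1-2r\leq1-1/p\) for large \(n\). Theorems \ref{main}--\ref{chain} apply to every sequence of designs that satisfies their assumptions, so we may use them conditionally on \(X\). It remains to obtain the error condition with \(b/\sigma\) arbitrarily close to one. For normal errors this is immediate.

In general, condition on \(\e\). Nothing in Definition \ref{succeed} changes if \((X,\e)\) is replaced by \((OX,O\e)\) with \(O\) orthogonal. For a Gaussian design, let \(O\) be uniformly distributed and independent of \(X\). Then \(OX\) has the law of \(X\) and is independent of \(O\e\), which is uniform on the sphere of radius \(\sigma\sqrt n\). The even moments of \(u^TO\e\) are at most those of \(\mathcal N(0,\sigma^2\|u\|^2)\), so (\ref{err}) holds with \(b=\sigma\).

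For the backcross, let \(O\) be diagonal with independent fair signs. Again \(OX\) has the law of \(X\) and is independent of \(O\), and
\begin{equation*}
\E\exp(u^TO\e)\leq\exp\Big(\frac12\sum_i\e_i^2u_i^2\Big).
\end{equation*}
Apply Lemma \ref{iso} with \(\omega_i=\e_i^2/(n\sigma^2)\). By (\ref{recomb}), with probability tending to one, \(\sum_i\e_i^2u_i^2\leq(1+o(1))\sigma^2\|u\|^2\) for every combination \(u\) of at most \(2K\) columns of \(OX\).
\end{proof}

The simulations in \cite{szulc} have \(p=n^2/10\), \(p_0\) of order \(n^{1/3}\) and coefficients of order \(n^{-1/4}\). The columns are independent Gaussian or come from a backcross with fixed spacing. Take \(K=\lfloor n^{2/5}\rfloor\) and \(\gamma=1\). Then \(\Lambda>1\) for both criteria, \(V\) is bounded, and \(\Delta_*\) is at least of order \(\sqrt n\) by (\ref{betamin}). Parts (b) and (c) of Definition \ref{succeed} show that the standard stepwise procedure, with no size limit, is consistent. For the Gaussian design this covers normal, Rademacher and Pareto errors, and for the backcross it covers normal and Rademacher errors.

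\subsection{Limits for dense maps}
The factor \(V\) and some restriction on the tails are both needed.

\begin{theorem}\label{limits}
Consider a backcross with all \(r_j=r=n^{-\alpha}\), where \(0<\alpha<1\), and let \(p\) be bounded by a power of \(n\). For either criterion and any fixed \(\gamma\geq1\), the following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Let \(\alpha=1/3\) and \(K\leq\sqrt n\), and let the errors be standard normal. Let \(s_0=\{1,2\}\), \(\beta_2=-\beta_1\) and \(\beta_1^2=t_nn^{-1/3}\ln p\), where \(0<t_n\to0\). Then \(\Delta_*\geq t_nV\ln p\), but the empty model is a local minimum for \(1\)-moves.
\item[(ii)] Let \(s_0=\{1\}\) and \(\beta_1=1\), and let \(K\) be a sufficiently large constant. Let the errors be independent copies of a centred variable with variance one and \(\p(|\e_1|>t)\sim ct^{-\nu}\), where \(c>0\) and \(\nu>2\). If \(\alpha<1-2/\nu\), then \(s_0\) is the only stable model, for \(1\)-moves and for \(2\)-moves. If \(\alpha>1-2/\nu\), then \(s_0\) does not minimize the criterion.
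\end{enumerate}
\end{theorem}
\begin{proof}
(i) By (\ref{betamin}) and Lemma \ref{iso}, \(\Delta_*\geq nr\beta_1^2\geq t_nV\ln p\). The vector \(\mu=\beta_1(x_1-x_2)\) has \(O_p(nr)\) non-zero entries, each of size \(2|\beta_1|\). Hence \(\|y\|^2=n(1+o_p(1))\) and
\begin{equation*}
\max_j\frac{|x_j^Ty|}{\sqrt n}\leq\max_j\frac{|x_j^T\e|}{\sqrt n}+O_p(|\beta_1|r\sqrt n)\leq\sqrt{(2+o_p(1))\ln p}.
\end{equation*}
A single variable lowers \(n\ln\RSS\) by at most \((2+o_p(1))\ln p\). This is less than its penalty \(\ln n+2\gamma\ln p\).

(ii) The largest \(\e_i^2\) has the exact order \(n^{2/\nu}\) in probability, and \(\Delta_*\geq n^{1-\alpha}\). If \(\alpha<1-2/\nu\), then (\ref{recomb}) holds and Theorem \ref{random} applies.

Let \(\alpha>1-2/\nu\), and let \(i\) be the index of the largest absolute error. Since \(pr\to\infty\), with probability tending to one row \(i\) changes sign between some markers \(j\geq2\) and \(j+1\). Take the first such \(j\), and put \(u=(x_{j+1}-x_j)/2\). Given \(\e\), the choice of \(j\) is independent of the other rows. Therefore
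\begin{equation*}
\|u\|^2=nr(1+o_p(1)),\qquad u^T\e=\pm\e_i+O_p(\sqrt{nr}).
\end{equation*}
Also \(\|H(s_0)\e\|=O_p(1)\). Adding the two markers lowers \(\RSS\) by at least
\begin{equation*}
\frac{(u^T[I-H(s_0)]\e)^2}{\|u\|^2}=\frac{\e_i^2}{nr}(1+o_p(1)),
\end{equation*}
which grows as a positive power of \(n\). As \(\RSS(s_0)=n(1+o_p(1))\) and the penalty rises by \(O(\ln p)\), the criterion decreases.
\end{proof}

In part (i), take \(t_n=1/\ln n\) and a large constant \(K\). The consistency condition of \cite{szulc} then holds, and both exhaustive search and the search with \(2\)-moves find \(s_0\). The ordinary search returns the empty model. So the conjecture of \cite{szulc} does not hold for that search under the assumptions of that paper alone.

\subsection{Graphical models}
Lemma \ref{stable} also gives a result on estimating a graph. Here we do not assume that \(p\geq n\) or that \(K\ln p=o(n)\).

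\begin{corollary}
There are absolute constants \(C\) and \(C'\) with the following property. Let \(\Sigma\) be walk-summable, with all non-zero partial correlations at least \(\tau\) in absolute value. Take \(n\geq C\tau^{-2}\ln p\) independent observations from \(\mathcal N(0,\Sigma)\). Regress each variable on the others by a search with \(2\)-moves, \(K=\lceil C'\tau^{-2}\rceil\) and \(\pen(k)=C'k\ln p\). With probability \(1-O(1/p)\), every search returns the exact neighbourhood in the graph of \(\Sigma^{-1}\).
\end{corollary}
\begin{proof}
Rescale so that \(\Theta=\Sigma^{-1}\) has unit diagonal. The \(i\)th regression has coefficients \(-\Theta_{ij}\) and standard normal errors independent of its design. Since \(0\preceq\Theta\preceq2I\), the rows of \(\Theta-I\) have norm at most one, so \(p_0\leq\tau^{-2}\). For large \(C\), Lemma \ref{iso} with \(\delta=1/3\) gives \(R(2,2)\), and (\ref{betamin}) gives \(\Delta_*\geq2n\tau^2/3\).

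Take \(\zeta=2\). With probability \(1-O(1/p)\), the bounds (\ref{n1})--(\ref{n3}) hold in all \(p\) regressions, and \(0.8n\leq R_0\leq\RSS(s_0)\leq1.1n\). Choose first \(C'\) and then \(C\) large. As in the proof of Theorem \ref{main}, Lemma \ref{stable}(i) applies with \(v=1\) and \(\eta=1/2\), and \(\Delta_*>hA\ell\). That part of the lemma also holds when \(p_0=0\).
\end{proof}

The order \(\tau^{-2}\ln p\) is necessary for any method \cite{wwr}. For maximal degree \(d\), the polynomial-time guarantees of \cite{kkmm} require order \(d\tau^{-4}\ln p\) observations for walk-summable models and \(d\tau^{-2}\ln(1/\tau)\ln p\) for attractive ones.

\section{Discussion}
For walk-summable designs, strong correlation can make two models hard to distinguish, and \(\Delta_*\) measures this. Once pairs of variables may be added, it causes no further difficulty for the search, up to constants. The ordinary search is also affected by collinearity among the true predictors. In a backcross this means tightly linked loci, and Theorem \ref{limits} shows that two such loci with opposite effects can be missed. This is a reason to include a scan over pairs in programs for gene mapping.

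Several restrictions remain. We have not optimized the constants. We proved that the original penalties suffice only for Markov chains, and we do not know whether the factor two is needed for other walk-summable designs. For the backcross, the expected number of recombinants between adjacent markers must be of larger order than \(K\ln p\). For much denser maps some markers cannot be distinguished at all, and exact selection would have to be replaced by a bound on the distance to the causal loci.

\end{document}
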